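# A Short Proof That the Gap Relaxation Refutes Covering Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, van Maaren and Warners proved that their semidefinite relaxation of the satisfiability problem refutes a class of covering formulas, which accounts for the pigeonhole and mutilated chessboard problems. We deduce this theorem from one identity, obtained by weighting each clause of length $\ell\ge2$ in proportion to $1/(\ell-1)$. The identity gives the eigenvalue certificate explicitly, so the proof needs neither the duality theorem of semidefinite programming nor an algorithm for it. For the covering formulas and the full mutilated chessboard formula, a certificate can be computed in polynomial time from clause lengths and occurrence counts. The same normalization gives a short proof that the relaxation is exact for 2SAT.

**Key words:** satisfiability problem, semidefinite programming, pigeonhole principle, sums of squares.

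## 1. Introduction

Pigeonhole formulas are a standard test for methods of proving unsatisfiability, since their resolution refutations have exponential length [9]. Building on van Maaren's elliptic approximations [11], de Klerk, van Maaren and Warners [5] introduced a semidefinite relaxation that refutes them in polynomial time. It is now known as the *gap relaxation*; see [1] for a survey. Their main result [5, Theorem 6.1 and Corollary 6.1] concerns a general class of covering formulas, and our aim is to simplify its proof.

The proof in [5], of which we know no later simplification, has three stages. First, a hypothetical feasible matrix is used to derive two families of scalar quadratic inequalities, which are solved and then added. Second, semidefinite duality is invoked to show that an eigenvalue certificate exists. Third, the complexity theory of semidefinite programming is invoked to find one. We instead scale the clause polynomials so that their sum is, on the Boolean cube, a positive constant plus squares. Infeasibility, the certificate and the polynomial time bound are all read off from this identity.

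Part of the identity is known. The square that we attach to each hole goes back to the treatment of clique inequalities by Lovász and Schrijver [10]. Grigoriev, Hirsch and Pasechnik [7, Example 2.1] used it to refute the pigeonhole principle; see also [4, Theorem 11]. That refutation starts from the linear inequalities of the pigeon clauses, which are not among the constraints of the gap relaxation. Dvořák, Loff and Sherif [6] give an explicit dual solution for a different relaxation, in which pigeons are described by equations. In [5, Section 3.1], weights close to ours are stated without proof for the pigeonhole case. Our contribution is the scaling that works for the entire class, and the resulting certificate. The underlying double count is the same as in [5].

We first fix notation and recall the relaxation. Section 2 explains how a polynomial identity yields a certificate, and chooses the weights. The main theorem is proved in Section 3. Section 4 treats 2SAT, and we end with some remarks.

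### 1.1. THE SATISFIABILITY PROBLEM

Let $\Phi=\mathbf C_1\wedge\dots\wedge\mathbf C_m$ be a CNF formula in $p_1,\dots,p_n$. Clauses are nonempty, and no variable occurs twice in a clause. Write $\ell_k$ for the length of $\mathbf C_k$. The $k$th row $a_k^T$ of the matrix $A$ has entry $1$, $-1$ or $0$ in position $i$, according as $\mathbf C_k$ contains $p_i$, $\neg p_i$ or neither. Assignments are vectors $x\in\{-1,1\}^n$, with $1$ meaning true. Put $r_k=\ell_k(\ell_k-2)$ and

$$q_k(x)=(a_k^Tx-1)^2-(\ell_k-1)^2=(a_k^Tx)^2-2a_k^Tx-r_k. \tag{1}$$

An assignment satisfies $\mathbf C_k$ exactly when $2-\ell_k\le a_k^Tx\le\ell_k$, that is, when $q_k(x)\le0$.

### 1.2. THE GAP RELAXATION

With $e$ the all-one vector, the relaxation of [5] asks for a symmetric matrix $Y$ and a vector $y$ such that

$$\text{(D)}\qquad a_k^TYa_k-2a_k^Ty\le r_k\quad(1\le k\le m),\qquad \operatorname{diag}(Y)=e,\qquad Y\succeq yy^T.$$

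A satisfying assignment $x$ gives the solution $(xx^T,x)$. For $u\in\mathbb R^n$, $w\in\mathbb R^m$ and $W=\operatorname{diag}(w)$, let

$$\tilde Q(u,w)=\begin{bmatrix}A^TWA-\frac{r^Tw}{n}I-\operatorname{diag}(u)&-A^Tw\\-w^TA&e^Tu\end{bmatrix},\qquad \operatorname{gap}(\Phi)=\sup_{w\ge0,\;u}\,(n+1)\lambda_{\min}\big(\tilde Q(u,w)\big).$$

A pair $(u,w)$ with $w\ge0$ and $\tilde Q(u,w)\succ0$ is a *certificate*. The name is justified as follows. If $(Y,y)$ solves (D), then $Z=\left[\begin{smallmatrix}Y&y\\y^T&1\end{smallmatrix}\right]$ is positive semidefinite with trace $n+1$. Hence, for $w\ge0$,

$$(n+1)\lambda_{\min}\big(\tilde Q(u,w)\big)\le\mathbf{Tr}\,\tilde Q(u,w)Z=\sum_kw_k\big(a_k^TYa_k-2a_k^Ty-r_k\big)\le0. \tag{2}$$

So a certificate shows that (D) is infeasible and that $\Phi$ is unsatisfiable. It also gives $\operatorname{gap}(\Phi)=\infty$, because it can be multiplied by any positive number.

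## 2. Relating Certificates to Identities

### 2.1. A SUFFICIENT CONDITION

The following lemma is the usual homogenization of a quadratic polynomial.

**LEMMA 2.1.** *Suppose that $w\ge0$, $v\in\mathbb R^n$ and $c>0$ satisfy*

$$F(x):=\sum_kw_kq_k(x)+\sum_iv_i(1-x_i^2)\ge c\qquad\text{for all }x\in\mathbb R^n.$$

*Then $(u,w)$ is a certificate, with $\lambda_{\min}(\tilde Q(u,w))\ge c/(n+1)$, for*

$$u=v-\Big(\frac{r^Tw}{n}+\frac{c}{n+1}\Big)e. \tag{3}$$

*Proof.* Let $\lambda=c/(n+1)$ and $\tilde x=(x,t)$ with $t\ne0$. Substituting (3) gives

$$\tilde x^T\tilde Q(u,w)\tilde x=t^2F(x/t)+\lambda\big(\|x\|^2-nt^2\big)\ge\lambda\|\tilde x\|^2.$$

The case $t=0$ follows by continuity. □

We use the coordinates $z_i=(1+x_i)/2$, and write $f\equiv g$ if $f-g$ is a linear combination of the polynomials $z_i^2-z_i=(x_i^2-1)/4$. By the lemma, it suffices to find $w\ge0$ with $\sum_kw_kq_k\equiv F$, where $F$ is bounded below on $\mathbb R^n$ by a positive constant.

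### 2.2. THE CHOICE OF WEIGHTS

Give the literal $p_i$ the value $z_i$ and the literal $\neg p_i$ the value $1-z_i$. Let $d_k$ be one minus the sum of the values of the literals of $\mathbf C_k$. Then $a_k^Tx-1=-(\ell_k-1+2d_k)$, so (1) becomes $q_k=4(\ell_k-1)d_k+4d_k^2$. We choose

$$w_k=\frac1{4\max\{\ell_k-1,\,1\}}. \tag{4}$$

For $\ell_k\ge2$ this gives $w_kq_k=d_k+d_k^2/(\ell_k-1)$. For a unit clause it gives $w_kq_k=d_k^2\equiv d_k$. In both cases

$$w_kq_k\equiv d_k+\kappa(\ell_k)\,d_k^2, \tag{5}$$

where $\kappa(1)=0$ and $\kappa(\ell)=1/(\ell-1)$ for $\ell\ge2$.

Geometrically, $q_k$ is a parabola in $d_k$. For $\ell_k\ge2$, the weights (4) give all these parabolas the same slope at $d_k=0$. This is why the linear terms will cancel.

## 3. The Gap for Covering Problems

### 3.1. THE MAIN THEOREM

Let $\mathcal S$ and $\mathcal T$ be partitions of a set $V$ of variable indices into $N$ and $M$ nonempty blocks, respectively. The *covering formula* $\Phi_{CP}$ consists of the clauses

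$$\bigvee_{i\in S}p_i\quad(S\in\mathcal S),\qquad\qquad\neg p_i\vee\neg p_j\quad(i,j\in T,\ i<j,\ T\in\mathcal T).$$

In the pigeonhole formula, the variables are pigeon–hole pairs, grouped by pigeon in $\mathcal S$ and by hole in $\mathcal T$. For $U\subseteq V$ we write $z(U)=\sum_{i\in U}z_i$.

**THEOREM 3.1** (de Klerk, van Maaren and Warners). *Let $M<N$. For $\Phi_{CP}$, and for every formula containing its clauses, (D) is infeasible and the gap is infinite.*

*Proof.* Give the clauses of $\Phi_{CP}$ the weights (4), and any other clauses weight zero. By (5), the clause of a block $S$ contributes to $\sum_kw_kq_k$, up to $\equiv$,

$$\big(1-z(S)\big)+\kappa(|S|)\big(1-z(S)\big)^2. \tag{6}$$

The clause $\neg p_i\vee\neg p_j$ contributes $(z_i+z_j-1)(z_i+z_j)\equiv2z_iz_j$, so the clauses of a block $T$ together contribute

$$z(T)^2-z(T)=\big(z(T)-1\big)+\big(z(T)-1\big)^2. \tag{7}$$

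Since $\mathcal S$ and $\mathcal T$ both partition $V$, the unsquared brackets add up to $(N-z(V))+(z(V)-M)$. Therefore

$$\sum_kw_kq_k\;\equiv\;N-M+\sum_{S\in\mathcal S}\kappa(|S|)\big(1-z(S)\big)^2+\sum_{T\in\mathcal T}\big(1-z(T)\big)^2. \tag{8}$$

The right-hand side is at least $1$ everywhere, and Lemma 2.1 gives a certificate. □

### 3.2. COMPUTING THE CERTIFICATE

It is stressed in [5] that the refutation can be found without being told the structure of the formula. The identity gives this too. We treat the covering formulas together with the full mutilated chessboard formula $\Phi_{MC}$.

To define $\Phi_{MC}$, remove two opposite corners from a $2s\times2s$ board, where $s\ge2$. There is one variable for each of the $n=4(2s^2-s-1)$ positions of a domino. For each square $b$, let $D_b$ be the set of positions covering $b$, so that $|D_b|\ge2$. The formula contains the positive clause on $D_b$ and the negative clause on each pair in $D_b$.

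Consider the following test, which applies to any CNF formula.

1. Compute $w$ by (4). Let $o_i$ be the number of clauses in which $p_i$ or $\neg p_i$ occurs, counting unit clauses twice.
2. For $\nu=1,2$, put $v_i=(o_i-2\nu)/4$, and compute $u$ by (3) with $c=1/n$.
3. Output $(u,w)$ if $\tilde Q(u,w)\succ0$.

**COROLLARY 3.1.** *The test runs in polynomial time in exact arithmetic, and any output is a certificate. It produces an output for $\Phi_{MC}$, and for every $\Phi_{CP}$ with $M<N$.*

*Proof.* The entries of $\tilde Q(u,w)$ have polynomially bounded absolute value and common denominator $4(n+1)!$. So the signs of the leading principal minors can be computed in polynomial time. Any output is a certificate by definition.

To find the vector $v$ of Lemma 2.1, we record the terms suppressed by $\equiv$. In (6), a unit clause $p_i$ has the extra term $z_i^2-z_i$. In (7), the extra term is $(|T|-2)\sum_{i\in T}(z_i^2-z_i)$.

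In $\Phi_{CP}$, a variable of the block $T$ occurs in $|T|$ clauses. Thus the extra terms total $\sum_i(o_i-2)(z_i^2-z_i)$. For $\nu=1$, the polynomial $F$ of Lemma 2.1 therefore equals the right-hand side of (8), which is at least $1\ge1/n$.

In $\Phi_{MC}$, the domino on the squares $b,b'$ has $o_i=|D_b|+|D_{b'}|$. The extra terms total $\sum_i(o_i-4)(z_i^2-z_i)$. Adding (6) and (7) with $S=T=D_b$, we get for $\nu=2$

$$F=\sum_b\big(1+\kappa(|D_b|)\big)\big(1-z(D_b)\big)^2.$$

Let $\sigma_b=\pm1$ be the colour of $b$. Each domino covers both colours, and the removed corners have the same colour, so $\sum_b\sigma_b(1-z(D_b))=\pm2$. The Cauchy–Schwarz inequality now gives $F\ge4/(4s^2-2)\ge1/n$. In both cases Lemma 2.1 applies. □

The test is given neither the partitions nor the colouring. Its success is unaffected by reordering clauses or by renaming or negating variables, since these operations only conjugate $\tilde Q$ by a signed permutation matrix.

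## 4. The Gap for 2SAT Problems

Formula (5) also gives the other exactness result of [5], namely its Theorem 5.1. We use the implication graph of Aspvall, Plass and Tarjan [2] and reprove their criterion for completeness. Bounding squared distances along implications is familiar from semidefinite algorithms for MAX2SAT, such as [3].

**THEOREM 4.1** (de Klerk, van Maaren and Warners). *Let all clauses of $\Phi$ have length at most two. Then $\operatorname{gap}(\Phi)=0$ if $\Phi$ is satisfiable, and $\operatorname{gap}(\Phi)=\infty$ otherwise.*

*Proof.* If $\Phi$ is satisfiable, the gap is at most zero by (2), and $(u,w)=(0,0)$ attains zero.

Let $\Phi$ be unsatisfiable. Form a directed graph on the literals, with arcs $\neg\alpha\to\beta$ and $\neg\beta\to\alpha$ for each clause $\alpha\vee\beta$, and an arc $\neg\beta\to\beta$ for each unit clause $\beta$. We claim that some closed walk contains both $p_i$ and $\neg p_i$ for some $i$.

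If not, choose a literal $\alpha$ with no path to $\neg\alpha$. The literals reachable from $\alpha$, including $\alpha$, contain no complementary pair: paths from $\alpha$ to $\beta$ and to $\neg\beta$ would give, by contraposition, a path from $\alpha$ to $\neg\alpha$. Making these literals true satisfies every clause that involves one of their variables. Deleting those clauses and variables and repeating, we satisfy $\Phi$. This proves the claim.

Let the walk have $L$ arcs. For its $j$th arc $\alpha\to\beta$, let $\delta_j$ be the value of $\alpha$ minus the value of $\beta$. By (5), $\delta_j+\delta_j^2\equiv w_kq_k$ if the arc comes from a clause $\mathbf C_k$ of length two. For a unit clause, $\delta_j=2d_k-1$ and $\delta_j+\delta_j^2\equiv2w_kq_k$. Around the walk the $\delta_j$ sum to zero, so a nonnegative combination of the $q_k$ is congruent to

$$\sum_j\delta_j^2\;\equiv\;\sum_j\delta_j^2+\frac{1-x_i^2}{L}.$$

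Between $p_i$ and $\neg p_i$ the $\delta_j$ sum to $z_i-(1-z_i)=x_i$, whence $\sum_j\delta_j^2\ge x_i^2/L$. The right-hand side is thus at least $1/L$ on $\mathbb R^n$, and Lemma 2.1 applies. □

## 5. Remarks and Further Research

The test of Section 3.2 is not claimed to succeed when $\Phi_{CP}$ is hidden among arbitrary further clauses. In that case a search is used, as in [5], and the explicit certificate bounds its cost. The ellipsoid method [8, Chapter 3] finds a point of a convex set with a polynomial-time separation routine, provided the set lies in a ball of known radius $R$ and contains a ball of known radius $\varepsilon$. Its running time is polynomial in the input size and $\log(R/\varepsilon)$.

The certificate obtained from (8) with $c=1$ has polynomially bounded entries and $\lambda_{\min}\ge1/(n+1)$. Also, $\tilde Q$ is linear in $(u,w)$ with polynomially bounded coefficients. Hence the set

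$$\{(u,w):\ w\ge0,\ \tilde Q(u,w)\succeq I/(2n+2)\},$$

cut off at a suitable polynomial radius, contains a ball of inverse polynomial radius. Symmetric Gaussian elimination provides the separation routine. So a certificate can be found in polynomial time for every formula in Theorem 3.1.

We have not enlarged the class of formulas that the relaxation refutes. In particular, a formula whose clauses all have length three has no certificate [5, Lemma 7.1]. It would be interesting to characterize the formulas for which the fixed weights (4), with a suitable vector $u$, already give one.

## References

1. Anjos, M. F.: Semidefinite optimization approaches for satisfiability and maximum-satisfiability problems, *J. Satisf. Boolean Model. Comput.* **1** (2005), 1–47.
2. Aspvall, B., Plass, M. F., and Tarjan, R. E.: A linear-time algorithm for testing the truth of certain quantified Boolean formulas, *Inform. Process. Lett.* **8**(3) (1979), 121–123.
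3. Charikar, M., Makarychev, K., and Makarychev, Y.: Near-optimal algorithms for maximum constraint satisfaction problems, *ACM Trans. Algorithms* **5**(3) (2009), Article 32.
4. Dantchev, S., Ghani, A., and Martin, B.: Sherali–Adams and the binary encoding of combinatorial principles, arXiv:1911.00403, 2019.
5. de Klerk, E., van Maaren, H., and Warners, J. P.: Relaxations of the satisfiability problem using semidefinite programming, *J. Automated Reasoning* **24** (2000), 37–65.
6. Dvořák, P., Loff, B., and Sherif, S.: A quantum pigeonhole principle and two semidefinite relaxations of communication complexity, arXiv:2409.04592, 2024.
7. Grigoriev, D., Hirsch, E. A., and Pasechnik, D. V.: Complexity of semialgebraic proofs, *Mosc. Math. J.* **2**(4) (2002), 647–679.
8. Grötschel, M., Lovász, L., and Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
9. Haken, A.: The intractability of resolution, *Theoret. Comput. Sci.* **39** (1985), 297–308.
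10. Lovász, L. and Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization, *SIAM J. Optim.* **1**(2) (1991), 166–190.
11. van Maaren, H.: Elliptic approximations of propositional formulae, *Discrete Appl. Math.* **96–97** (1999), 223–244.
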